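\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Entropic Causality and\\ Minimum Entropy Coupling with Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the complexity of the entropic causal test of Kocaoglu, Dimakis, Vishwanath and Hassibi. The test compares two numbers, one for each causal direction. Each is the \emph{excess} of a minimum entropy coupling over the average entropy of its marginals. The known guarantees for this excess are additive. They say nothing when it is small, as it is for random marginals.

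We show that the excess can be approximated within a factor $1+\varepsilon$ in polynomial time whenever the number of marginals, or the number of states, is bounded. For two marginals this is an approximation scheme for Vidyasagar's metric between distributions, for which no constant factor was known. For $m$ unrestricted marginals we achieve a factor $O(m)$ and show that a factor $m^{1-\gamma}$ is NP-hard for every $\gamma>0$. Consequently, if one variable has a bounded number of states with probabilities bounded below, the causal test can be decided in polynomial time under any fixed multiplicative gap. If both alphabets are large, it is NP-hard even under a polynomial gap. We also determine the excess of two marginals up to universal constant factors: it is a transport distance between their information spectra.
\end{abstract}

\section{Introduction}

The joint distribution of two discrete variables can always be explained by a causal model in either direction. Entropic causality, introduced by Kocaoglu, Dimakis, Vishwanath and Hassibi \cite{KDVHa}, prefers the explanation that uses less randomness. Among the models $Y=f(X,E)$ with $E$ independent of $X$, it minimizes $H(X)+H(E)$. It then does the same in the reverse direction and compares the results. Each minimization is a \emph{minimum entropy coupling problem}, in which one seeks the joint distribution of least entropy with $m$ given marginals on $n$ states.

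This problem is NP-hard \cite{Kovacevic,Vidyasagar}, so the test is run with an approximation. In \cite{KDVHb}, the same authors analyzed a greedy algorithm with two phases. Phase I pairs off the sorted probabilities of the marginals, and Phase II couples what remains. Their error bound depends on how much the sorted marginals differ. Later work replaced it with constant additive bounds, and finally with additive error $\varepsilon$ for any fixed $\varepsilon>0$ \cite{Compton25,Wang}.

An additive guarantee does not decide the test. Both sides of the comparison contain the term $H(X,Y)$, which cancels. What is left on each side is the excess of the minimum coupling entropy over the average entropy of the marginals, and this can be very small. For a fixed number of marginals drawn uniformly from the simplex, we show that it has order $n^{-1/2}$. At that accuracy, the running time bound of the best additive scheme is exponential in $n$. To compare two such numbers we need an error that is small \emph{relative to the excess}.

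Our main result is such a guarantee. For every fixed $m$ and $\varepsilon$, we construct in polynomial time a coupling whose entropy $H$ satisfies
\[
H-H^*\le \varepsilon\Big(H^*-\frac1m\sum_{i=1}^m H(\mat p_i)\Big),
\]
where $H^*$ is the optimum and the $\mat p_i$ are the marginals. For $m=2$, this approximates the metric $\min\{H(U|V)+H(V|U)\}$ of Vidyasagar \cite{Vidyasagar} within a factor $1+\varepsilon$. To our knowledge, not even a constant factor was previously known. The algorithm keeps the two-phase form of \cite{KDVHb}, and the new work is in choosing Phase I. Its running time is a polynomial of very large degree, so we also give a simple constant-factor algorithm.

We then treat the causal test itself. Suppose that one variable has a bounded number of states, with probabilities bounded below, and that the other is arbitrary. Then both excesses can be approximated within a factor $1+\varepsilon$. When both alphabets are large, it is NP-hard to tell which excess is smaller, even if they differ by a polynomial factor.

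Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:background} collects the facts we use. Section~\ref{sec:scheme} proves the main theorem. Section~\ref{sec:test} gives the results on the causal test. Section~\ref{sec:formula} characterizes the excess up to constant factors, shows that the greedy algorithms can miss it by a logarithmic factor, and treats random marginals.

\section{Related Work}
\label{sec:related}

Vidyasagar \cite{Vidyasagar} and Kova\v{c}evi\'c et al.\ \cite{Kovacevic} used minimum entropy couplings to define metrics between distributions. The latter proved strong NP-hardness through 3-Partition, and our hardness results build on their reduction. The connection with causal inference is due to \cite{KDVHa}. Compton et al.\ \cite{CKGK} proved identifiability for a variant of the test that compares the exogenous entropies alone. We consider the original test, and only the problem of computing it.

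Cicalese et al.\ \cite{CGV} gave an additive guarantee of $\lceil\log_2m\rceil$ bits, which for $m=2$ yields an additive approximation of Vidyasagar's metric. Li \cite{Li} obtained two bits for all $m$. For the greedy algorithm, Compton \cite{Compton22} obtained $\log_2\ee$ bits, and Compton et al.\ \cite{CKQGK} obtained about $0.53$ bits for $m=2$ and $1.22$ bits in general. The last analysis uses the \emph{profile} lower bound, which Shkel and Yadav \cite{SY} found independently in terms of information spectra.

The strongest earlier results are Compton's additive approximation scheme for fixed $m$ \cite{Compton25} and Wang's scheme for arbitrary $m$ \cite{Wang}. The latter runs in time $2^{\tilde O(\varepsilon^{-2})}$ times a polynomial. Wang also gives multiplicative schemes for a class of concave costs. There the error is relative to the whole cost of the coupling, with nothing subtracted. We use an additive scheme as a subroutine in Phase II.

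Two other ingredients are standard. Matching points on a line through the level sets of a counting function is familiar from transport with concave costs; see \cite{DSS}. Trimming the table of a dynamic program on a geometric grid is familiar from multi-objective approximation; see \cite{PY}.

\section{Background}
\label{sec:background}

\subsection{Notation}

Entropies are in nats. A \emph{list} $\mat p$ is a finite multiset of positive numbers, called atoms; zeros are discarded. Its mass is $|\mat p|=\sum_{a\in\mat p}a$, and $h(\mat p)=\sum_{a\in \mat p}a\ln(1/a)$. We write $\oplus$ for the union of lists. A list $\mat c$ \emph{refines} $\mat p$ if its entries can be divided into groups whose sums are the atoms of $\mat p$. If $a(c)$ is the atom that contains $c$, then
\begin{equation}\label{eq:refine}
h(\mat c)-h(\mat p)=\sum_{c\in\mat c}c\ln\frac{a(c)}{c}.
\end{equation}
In particular, splitting an atom $a$ into $x$ and $a-x$ raises $h$ by
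\begin{equation}\label{eq:split}
x\ln\frac ax+(a-x)\ln\frac a{a-x}\le x\ln\frac{\ee a}{x}.
\end{equation}

An \emph{instance} $\cP=(\mat p_1,\dots,\mat p_m)$ consists of $m\ge2$ lists of the same mass $|\cP|$. We write $n$ for the largest number of atoms in an input list. A \emph{coupling} is a list that refines every $\mat p_i$, together with the groupings. Its entries are called \emph{cells}. Merging cells that lie in the same $m$ atoms does not increase $h$. Hence, for mass one, the least value $h^*(\cP)$ of $h$ over couplings is the usual minimum coupling entropy. By concavity it is attained at a vertex of the transportation polytope. Define
\[
D(\mat c;\cP)=\sum_{i=1}^m\big(h(\mat c)-h(\mat p_i)\big),\qquad
D^*(\cP)=m\,h^*(\cP)-\sum_{i=1}^mh(\mat p_i).
\]
We call $D$ the \emph{cost} of the coupling. Thus $D^*/m$ is the excess, and $D^*(\mat p,\mat q)$ is Vidyasagar's metric. By \eqref{eq:refine}, scaling all masses scales $D$ by the same factor.

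The \emph{spectrum} of a list, and the norm in which we compare spectra, are
\[
F_{\mat p}(t)=\sum_{a\in\mat p,\ a\le t}a,\qquad \|F\|=\int_0^\infty|F(t)|\,\frac{dt}t .
\]
If $\mat c$ refines $\mat p$, then $F_{\mat c}-F_{\mat p}=\sum_c c\,\mathbf 1_{[c,a(c))}$, and so
\begin{equation}\label{eq:spectrum}
F_{\mat c}\ge F_{\mat p},\qquad \|F_{\mat c}-F_{\mat p}\|=h(\mat c)-h(\mat p).
\end{equation}

Inputs are rational, and $N$ denotes their binary length. Algorithms evaluate logarithms to polynomially many bits. This suffices because the optima that we approximate are either zero or at least $2^{-\mathrm{poly}(N)}$.

\subsection{The Entropic Causal Test}

Let $X$ have $m$ states with probabilities $w_i$, and let $\mat p_i$ be the distribution of $Y$ given $X=i$. The least entropy of an $E$ independent of $X$ with $Y=f(X,E)$ is $h^*(\cP)$ \cite[Theorem~3]{KDVHa}. The least value of $H(X)+H(E)$ is therefore $H(X,Y)+\Delta_{X\to Y}$, where
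\begin{equation}\label{eq:delta}
\Delta_{X\to Y}=h^*(\cP)-H(Y|X)=\sum_iw_i\big(h^*(\cP)-h(\mat p_i)\big).
\end{equation}
Define $\Delta_{Y\to X}$ symmetrically. The test declares that $X$ causes $Y$ exactly when $\Delta_{X\to Y}<\Delta_{Y\to X}$.

\subsection{Greedy Coupling and Additive Approximation}

The greedy algorithm of \cite{KDVHa,KDVHb} selects a largest remaining atom from each list. It creates a cell equal to the smallest of these, subtracts the cell from each selected atom, and repeats. Put
\[
\Phi(\cP)=\sum_i\big\|\bar F-F_{\mat p_i}\big\|,\qquad \bar F=\max_jF_{\mat p_j}.
\]
The following lemma is a weak form of the profile bounds of \cite{CKQGK}; see also \cite{SY} and \cite[Lemma~2.1]{Wang}. We include the short proof.

\begin{lemma}\label{lem:greedy}
The greedy coupling $\mat g$ satisfies
$\Phi(\cP)\le D^*(\cP)\le D(\mat g;\cP)\le\Phi(\cP)+m|\cP|$.
If each list has at most $n$ atoms and mass $T$, then $h(\mat g)\le T\ln(\ee n/T)$.
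\end{lemma}
\begin{proof}
Every coupling has $F_{\mat c}\ge\bar F$ by \eqref{eq:spectrum}, which gives the lower bound. When the algorithm first creates a cell of size at most $t$, all remaining atoms of some list are at most $t$. Hence
\[
F_{\mat g}(t)\le\max_i\sum_{a\in\mat p_i}\min(a,t)=\max_i\int_t^\infty F_{\mat p_i}(s)\frac{t\,ds}{s^2}\le\int_t^\infty\bar F(s)\frac{t\,ds}{s^2}.
\]
The last operation sends the step $\mathbf 1_{[a,\infty)}$ to $\min(1,t/a)$, which is at distance one from it. Since $\bar F$ is a sum of steps of total height $|\cP|$, we get $h(\mat g)-h(\mat p_i)\le\|\bar F-F_{\mat p_i}\|+|\cP|$. For the last claim, $F_{\mat g}(t)\le\min(T,nt)$, so $h(\mat g)-T\ln(1/T)=\int_0^TF_{\mat g}\,dt/t\le T+T\ln n$.
\end{proof}

We use the following result without proof.

\begin{lemma}[{\cite[Theorem~I.1]{Compton25}, \cite[Theorem~1.1]{Wang}}]\label{lem:additive}
For every fixed $m$ and $\eta>0$, a polynomial-time algorithm finds a coupling $\mat c$ of any rational instance $\cP$ with $h(\mat c)\le h^*(\cP)+\eta|\cP|$.
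\end{lemma}

\section{Two Phases Give a Relative Approximation Scheme}
\label{sec:scheme}

This section proves the main theorem.

\begin{theorem}\label{thm:main}
For every fixed $m$ and $\varepsilon>0$, a deterministic polynomial-time algorithm takes $m$ rational distributions $\cP$ and returns a coupling $\mat c$ with $D(\mat c;\cP)\le(1+\varepsilon)D^*(\cP)$.
\end{theorem}

When $D^*$ is small, most of the mass lies in groups of nearly equal atoms, one from each marginal. We cannot round these atoms to a fixed relative precision, since the rounding could cost far more than $D^*$. Phase I must remove them and leave an instance of mass $O(D^*)$, on which an additive scheme is accurate enough. However, Phase I leaves a small remainder in each atom that it uses, and Phase II must couple these remainders with everything else. So the two phases cannot be optimized separately.

We show that the effect of Phase I is determined, up to a small error, by a vector of $O(\log N)$ numbers. We then list polynomially many candidates for Phase I that cover the relevant values of this vector. In this section, constants in $O(\cdot)$ depend only on $m$.

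\subsection{Stability of the Optimum}

\begin{lemma}\label{lem:refine}
Let $\mat q_i$ refine $\mat p_i$ for every $i$, and let $\sigma=\sum_i(h(\mat q_i)-h(\mat p_i))$. Then $h^*(\cP)\le h^*(\cQ)\le h^*(\cP)+\sigma$. In particular, $|D^*(\cP)-D^*(\cQ)|\le m\sigma$.
\end{lemma}
\begin{proof}
Every coupling of $\cQ$ is a coupling of $\cP$. Conversely, take a coupling of $\cP$. Split each cell independently in its $m$ coordinates, in the proportions in which its $m$ atoms are split. This gives a coupling of $\cQ$ and raises $h$ by exactly $\sigma$.
\end{proof}

The next lemma lets us exchange a part of small mass for any other part of small mass, provided that the differences between the spectra are preserved. For two instances, possibly of different masses, put
\[
\delta(\cP,\cQ)=\sum_i\big\|(F_{\mat p_i}-F_{\mat p_1})-(F_{\mat q_i}-F_{\mat q_1})\big\|.
\]

\begin{lemma}\label{lem:exchange}
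Let $\cP$ and $\cQ$ be instances with $\mat p_i=\mat s_i\oplus\mat u_i$ and $\mat q_i=\mat s_i\oplus\mat v_i$, where $|\mat u_i|,|\mat v_i|\le\mu$ for all $i$. Then
\[
|D^*(\cP)-D^*(\cQ)|\le(m+1)\big(\delta(\cP,\cQ)+m\mu\big).
\]
\end{lemma}
\begin{proof}
With $g_i=F_{\mat p_i}-F_{\mat p_1}$ we have $\Phi(\cP)=\int(m\max_ig_i-\sum_ig_i)\,dt/t$. Thus $\Phi$ is $(m+1)$-Lipschitz with respect to $\delta$.

Write an optimal coupling of $\cP$ as $\mat c'\oplus\mat c''$, where $\mat c''$ consists of the cells that lie in an atom of some $\mat u_i$. Then $|\mat c''|\le m\mu$. Let $\mat w_i$ be what remains of the atoms of $\mat s_i$ after the cells of $\mat c'$ are subtracted. Then $\mat c''$ couples $\cP'=(\mat w_i\oplus\mat u_i)_i$. The lists $\mat w_i\oplus\mat v_i$ all have mass $|\cQ|-|\mat c'|\le(m+1)\mu$, so they form an instance $\cQ'$. Moreover, $\delta(\cP',\cQ')=\delta(\cP,\cQ)$.

Let $\mat g$ be the greedy coupling of $\cQ'$. Then $\mat c'\oplus\mat g$ couples $\cQ$, and Lemma~\ref{lem:greedy} gives
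\[
D(\mat c'\oplus\mat g;\cQ)-D^*(\cP)=D(\mat g;\cQ')-D(\mat c'';\cP')\le\Phi(\cQ')-\Phi(\cP')+m(m+1)\mu .
\]
This proves one inequality. The other is symmetric.
\end{proof}

\subsection{Plans for Phase I}

Scale the input so that all atoms are integers smaller than $2^b$, with $b=O(N)$. Let $Z$ be the set of their values. If all lists are equal, there is nothing to do. Otherwise $D^*\ge\ln2$. Indeed, two different lists have an optimal coupling with integer cells, and some cell in it is at most half of its atom. Also $D^*\le m^2|\cP|\ln n$, by the product coupling. By trying polynomially many values, we may assume that we know a power of two $G\ge1$ with
\[
D^*\le G\le 2D^*.
\]
Fix an integer $k$ that is large in terms of $m$. We will find a coupling of cost $D^*+O(G/k)$.

Suppose that Phase I creates the cells $\mat c$ and leaves the \emph{residual instance} $\cR=(\mat r_i)_i$, so that $\mat c\oplus\mat r_i$ refines $\mat p_i$. The best cost that Phase II can then achieve is
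\begin{equation}\label{eq:value}
V=m\big(h(\mat c)+h^*(\cR)\big)-\sum_ih(\mat p_i)=\kappa+D^*(\cR),
\qquad \kappa=\sum_i\big(h(\mat c\oplus\mat r_i)-h(\mat p_i)\big).
\end{equation}
We describe Phase I in a way that does not say which cell goes into which atom.

\begin{definition}
A \emph{plan} consists of a list $\mat c$ with values in $Z$, called the \emph{heads}, and sublists $\mat a_i\subseteq\mat p_i$, each with as many entries as $\mat c$, such that
\[
f_i(y)=\#\{c\in\mat c:c\le y\}-\#\{a\in\mat a_i:a\le y\}\ge0\qquad\text{for all $i$ and all $y\ge0$.}
\]
The other atoms of $\mat p_i$ are called \emph{free}. They form the list $\mat s_i$.
\end{definition}

A plan determines a residual instance as follows. For $j\ge1$, each component of $\{f_i\ge j\}$ is an interval $[c,a)$ from a head to an atom of $\mat a_i$. Pair these two. At each value, the numbers of unpaired heads and unpaired atoms of $\mat a_i$ are equal, and we pair these as well.

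A \emph{dyadic interval} has the form $[l2^\alpha,(l+1)2^\alpha)$ with integers $l\ge0$ and $\alpha$. Cut each set $\{f_i\ge j\}$ into its maximal dyadic subintervals, and call these \emph{grains}. Let $\mat u_i$ be the list of their lengths, and put $\mat r_i=\mat s_i\oplus\mat u_i$. Then $\mat c\oplus\mat r_i$ refines $\mat p_i$. We write $V(\Pi)$ for the resulting value \eqref{eq:value} of the plan $\Pi$.

An interval has at most two maximal dyadic subintervals of each length, so $\mat r_i$ has at most $2nb$ atoms. Let $J^+$ denote the dyadic parent of $J$. The number of times that $J$ occurs as a grain of marginal $i$ is
\begin{equation}\label{eq:mult}
\min_Jf_i-\min_{J^+}f_i .
\end{equation}

\begin{lemma}\label{lem:good}
There is a plan $\Pi$ with $|\cR|\le2^kG$, with $|\mat u_i|=O(G/k)$ for all $i$, and with $V(\Pi)\le D^*+O(G/k)$.
\end{lemma}
\begin{proof}
Take an optimal coupling, and let $a_i(c)$ be the atom of $\mat p_i$ that contains the cell $c$. Call $c$ \emph{tight} if $c\ge(1-2^{-k})a_i(c)$ for every $i$. An atom contains at most one tight cell. By \eqref{eq:refine}, a cell $c$ that is not tight contributes at least $2^{-k}c$ to the cost. Such cells therefore have total mass at most $2^kG$.

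Let $\mat a_i$ consist of the atoms that contain a tight cell, and let $\mat s_i$ consist of the others. Let $\mat v_i^0$ be the list of gaps $a_i(c)-c$ over the tight cells $c$. A cell inside such a gap is at most $2^{-k}$ times its atom, so it costs at least $k\ln2$ per unit of mass. Hence $|\mat v^0_i|=O(G/k)$. If Phase I creates the tight cells and leaves $(\mat s_i\oplus\mat v_i^0)_i$, then \eqref{eq:value} gives $V=D^*$. We turn this into a plan in two steps.

First, enlarge each tight cell $c$ to $c'=\min_ia_i(c)$. These are the heads. Let $\mat v_i$ be the list of new gaps, and let $\mat z$ be the list of increments $c'-c$. The term $\kappa$ does not increase, because each split of an atom becomes more uneven. The list $\mat v_i\oplus\mat z$ refines $\mat v_i^0$ and raises $h$ by at most $|\mat v^0_i|\ln2$. Apply Lemma~\ref{lem:refine} to this refinement. Then remove the common list $\mat z$ by Lemma~\ref{lem:exchange}, with $\delta=0$. This gives
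\[
D^*\big((\mat s_i\oplus\mat v_i)_i\big)\le D^*\big((\mat s_i\oplus\mat v^0_i)_i\big)+O(G/k).
\]
So $V$ has increased by $O(G/k)$. The heads and the lists $\mat a_i$ form a plan, with $f_i=\sum_c\mathbf 1_{[c',a_i(c))}$. It satisfies $|\cR|\le2^kG$ and $|\mat u_i|=|\mat v_i|=O(G/k)$.

Second, we replace $\mat v_i$ by $\mat u_i$. Cut every interval $[c',a_i(c))$ into its maximal dyadic subintervals, and let $\tilde{\mat v}_i$ list the lengths of these pieces. For an interval of length $x$, this raises $h$ by at most $2\sum_{2^\alpha\le x}2^\alpha\ln(x/2^\alpha)=O(x)$.

We claim that $\tilde{\mat v}_i$ also refines $\mat u_i$. Order the pieces by decreasing length. Give each piece a rank equal to one plus the number of earlier pieces that contain it. The pieces that contain a point $y$ are nested, so their ranks are $1,\dots,f_i(y)$. The pieces of rank $j$ therefore tile $\{f_i\ge j\}$. Since they are dyadic, they tile each of its grains, which proves the claim. By Lemma~\ref{lem:refine},
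\[
h^*\big((\mat s_i\oplus\mat u_i)_i\big)\le h^*\big((\mat s_i\oplus\tilde{\mat v}_i)_i\big)\le h^*\big((\mat s_i\oplus\mat v_i)_i\big)+O(G/k).
\]
By the first expression in \eqref{eq:value}, this step also increases $V$ by $O(G/k)$.
\end{proof}

We next compute the effect of a plan on the spectra. Since $f_i(0)=0$, each grain $J$ lies in an \emph{octave} $[2^\beta,2^{\beta+1})$, with $\beta=\beta(J)$. Define
\[
\psi_J=|J|\,\mathbf 1_{[\,|J|,\,2^{\beta(J)})},\qquad \psi_i=\sum_{J}\psi_J,
\]
where the sum runs over the grains of marginal $i$, with multiplicity.

\begin{lemma}\label{lem:psi}
For every plan, $F_{\mat c}+F_{\mat r_i}-F_{\mat p_i}=\psi_i+\xi_i$, where $\xi_i\ge0$ and $\|\xi_i\|\le2|\mat u_i|$. In particular,
\[
\sum_i\|\psi_i\|\le\kappa\le\sum_i\big(\|\psi_i\|+2|\mat u_i|\big).
\]
\end{lemma}
\begin{proof}
An atom $a$ that is split into a head $c$ and the grains of $[c,a)$ contributes $c\mathbf 1_{[c,a)}+\sum_J|J|\mathbf 1_{[|J|,a)}$ to the left side. Subtracting $\sum_J\psi_J$ leaves a nonnegative function. Since $2^{\beta(J)}>y/2$ for $y\in J$, its norm is
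\[
c\ln\frac ac+\sum_J|J|\ln\frac a{2^{\beta(J)}}\le c\ln\frac ac+\int_c^a\ln\frac{2a}y\,dy=(1+\ln2)(a-c).
\]
Sum over the atoms. The bounds on $\kappa$ follow from \eqref{eq:spectrum}.
\end{proof}

\subsection{Characterization of a Plan by a Short Summary}

Put $K=4^k$ and $M=2^{k+1}G$. Let $B$ be the least positive integer for which $\tau=M2^{-B^2}$ satisfies
\begin{equation}\label{eq:tau}
2nb^2\tau\le G/k.
\end{equation}
Then $B^2=O(k+\log N)$. Also,
\begin{equation}\label{eq:MK}
\frac MK\ln(\ee K)=O(G/k).
\end{equation}
Call a plan \emph{admissible} if all atoms of its residual instance are smaller than $M$. The plan of Lemma~\ref{lem:good} is admissible. Call a free atom or a grain \emph{tiny} if its size is less than $\tau$. By \eqref{eq:tau}, the tiny objects of a marginal have total mass at most $G/k$, and its tiny grains have $\sum_J\|\psi_J\|\le G/k$.

Call $[\tau,M)$ the \emph{window}. Cut each of its octaves into $K$ equal \emph{buckets}. Cut $[\tau,\infty)$ into the \emph{blocks}
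\[
A_g=[\tau2^{(g-1)B},\tau2^{gB})\quad(1\le g\le B+k),\qquad A_{B+k+1}=[\tau2^{(B+k)B},\infty).
\]
The window is the union of the first $B$ blocks. For each $g$, we partition the window into \emph{$g$-segments}. Those of $A_{g-k},\dots,A_g$ that lie in the window are cut into octaves. Every other block of the window is a single segment.

\begin{definition}
The \emph{summary} of an admissible plan has the following coordinates for each marginal $i$ and each block $A_g$. Sums run over the grains $J\subseteq A_g$ of marginal $i$ that are not tiny.
\begin{enumerate}
\item[(a)] For each $g$-segment $C$, the number $\sum_J\int_C\psi_J\,dt/(t\ln2)$.
\item[(b)] The two numbers $\sum_J\|\psi_J\|/\ln2$ and $\sum_J|J|$.
\item[(c)] For each bucket in $A_g$, its left endpoint times the number of atoms of $\mat s_i$ in it.
\end{enumerate}
\end{definition}

All coordinates are nonnegative rationals. Each block has $O(KB)$ of them, so the total dimension is $d=O(KB(B+k))$. For fixed $k$, these numbers are $O(\sqrt{\log N})$ and $O(\log N)$.

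For the plan of Lemma~\ref{lem:good}, we have $\sum_i\|\psi_i\|\le\kappa\le V(\Pi)=O(G)$. So its coordinates of types (a) and (b) sum to $O(G)$. Those of type (c) sum to at most $mM/2$. Since $k$ is large, its summary has $\ell_1$ norm at most $mM$.

\begin{lemma}\label{lem:summary}
Let $\Pi$ be the plan of Lemma~\ref{lem:good}. Let $\Pi'$ be an admissible plan whose summary is within $\ell_1$ distance $M/K$ of the summary of $\Pi$. Then $V(\Pi')\le V(\Pi)+O(G/k)$, and the residual instance of $\Pi'$ has mass $O(M)$.
\end{lemma}
\begin{proof}
Primes refer to $\Pi'$. Coordinates (b) and (c), together with \eqref{eq:MK} and the bounds on tiny objects, give
\[
|\mat u_i'|=O(G/k),\qquad \|\psi_i'\|\le\|\psi_i\|+O(G/k)=O(G),\qquad|\cR'|=O(M).
\]
By Lemma~\ref{lem:psi}, $\kappa'\le\kappa+O(G/k)$. It remains to compare $D^*(\cR)$ with $D^*(\cR')$.

We first show that $\delta(\cR,\cR')=O(G/k)$. Let $J\subseteq A_g$ be a grain that is not tiny. The jump of $\psi_J$ at $2^{\beta(J)}$ is at an endpoint of a $g$-segment or outside the window. The jump at $|J|$ is also at an endpoint, unless $|J|\in A_{g'}$ with $g'<g-k$. In that case $2^{\beta(J)}/|J|\ge2^{kB}$. Hence, in all cases, replacing $\psi_J$ by its $dt/t$-average on each $g$-segment changes it by at most $\|\psi_J\|/k$ in norm: the change is either zero or at most $|J|B\ln2$.

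For each block, the distance between the averaged sums of the two plans is $\ln2$ times the $\ell_1$ distance between their coordinates (a). Summing over the blocks and adding the tiny grains gives
\[
\big\|(\psi_i-\psi_i')\mathbf 1_{[\tau,M)}\big\|\le\frac MK+\frac{\|\psi_i\|+\|\psi_i'\|}k+\frac{2G}k=O(G/k).
\]
By Lemma~\ref{lem:psi},
\[
F_{\mat r_i}-F_{\mat r_1}=F_{\mat p_i}-F_{\mat p_1}+\psi_i-\psi_1+\xi_i-\xi_1,
\]
and likewise for $\Pi'$. So the window contributes $O(G/k)$ to $\delta(\cR,\cR')$. For $t\ge M$, the differences $F_{\mat r_i}-F_{\mat r_1}$ and $F_{\mat r'_i}-F_{\mat r'_1}$ vanish, since both plans are admissible. For $t<\tau$, each residual spectrum is at most $2nbt$, so this range contributes $O(nb\tau)=O(G/k)$. This proves the bound on $\delta$.

Now, in both instances, split each free atom $a$ in the window into the left endpoint $\lambda$ of its bucket and the remainder $a-\lambda\le a/K$. By \eqref{eq:split} and \eqref{eq:MK}, this raises $h$ by $O(G/k)$. By Lemma~\ref{lem:refine} and \eqref{eq:spectrum}, it changes $D^*(\cR)$, $D^*(\cR')$ and $\delta(\cR,\cR')$ by $O(G/k)$.

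For each marginal, take as the common part the copies of left endpoints that occur in both instances. What is left consists of grains, tiny free atoms, remainders, and unmatched copies of left endpoints. The unmatched copies have mass at most $M/K$ by coordinates (c), so what is left has mass $O(G/k)$. Lemma~\ref{lem:exchange} now gives $|D^*(\cR)-D^*(\cR')|=O(G/k)$.
\end{proof}

\subsection{Listing the Plans}

\begin{lemma}\label{lem:list}
For fixed $m$ and $k$, one can compute in polynomial time a collection of admissible plans with the following property. If an admissible plan has a summary of $\ell_1$ norm at most $mM$, then some plan in the collection has a summary within $\ell_1$ distance $M/K$ of it.
\end{lemma}
\begin{proof}
In this proof, constants may also depend on $k$. We round finely within a block, where there are few coordinates. We round coarsely across blocks, where rounding errors do not accumulate.

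\emph{Partial plans.} A plan is given by a local choice at each $y\in Z$: the number of heads of size $y$ and, for each $i$, the number of atoms of size $y$ in $\mat a_i$. We forbid choices that leave a free atom of size at least $M$. A \emph{partial plan} on $I=[y_0,y_1)$ consists of entering values $f_i(y_0-)\in\{0,\dots,n\}$ and local choices on $Z\cap I$ that keep every $f_i$ in $\{0,\dots,n\}$. Its \emph{type} is
\[
\big(f_i(y_0-),\ f_i(y_1-),\ \min\nolimits_If_i\big)_{i=1}^m .
\]
There are at most $(n+1)^{3m}$ types. Partial plans on adjacent intervals can be joined when their boundary values agree. The type of the result depends only on the two types.

\emph{A tree for each block.} Cut the window into octaves, and cut $[M,\infty)$ into dyadic intervals of length $M$. Call these intervals \emph{roots}. A plan has no grain of length at least $M$ exactly when every $f_i$ has minimum zero on every root of length $M$. We impose this condition on the types. Within a block, merge each run of consecutive roots of length $M$ that miss $Z$ into one interval, on which all $f_i$ must vanish. The last such interval is unbounded. Each block is now a union of $O(n+B)$ intervals.

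Halve each unmerged root repeatedly, stopping at intervals that miss $Z$ or have length $\tau/K$. Join the $O(n+B)$ intervals of the block by a balanced binary tree. Together these form a binary tree of polynomial size. Its height is at most a number $R=O(\log N)$.

Define the summary of a partial plan on a dyadic node $I$ by counting the free atoms in $I$ and the grains strictly inside $I$, with multiplicities \eqref{eq:mult}. When two halves are joined, their summaries add. The grains equal to one of the halves are then added, and by \eqref{eq:mult} their numbers depend only on the two types. A root that is an octave of the window is itself a grain $\min_If_i$ times, since its parent contains $0$. We add these grains at that root. Above the roots, summaries simply add. So at each internal node, the summary is the sum of the summaries of the children and a nonnegative vector determined by their types.

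\emph{Trimming within a block.} At a leaf, no grain strictly inside is counted, and all free atoms lie in one bucket. The summary is thus determined by the type and the $m$ numbers of free atoms. A sweep through the points of $Z$ in the leaf, with $(n+1)^{4m}$ states, finds a partial plan for each attainable type and summary.

At an internal node, form all compatible pairs of the partial plans kept at the children. Round each nonzero coordinate of each summary down to a power of $1+\rho$, where $\rho=1/(4mKR)$. Keep one partial plan, with its exact summary, for each type and rounded summary. By induction on the height $j$ of a node, every partial plan has a kept representative of the same type whose coordinates agree with its own up to a factor $(1+\rho)^j$.

Every nonzero coordinate lies between $\tau$ and $M\cdot\mathrm{poly}(N)$, so it has $O(\log^2N)$ rounded values. A block has $O(\sqrt{\log N})$ coordinates. The number of partial plans kept at a node is therefore at most
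\[
(n+1)^{3m}\exp\big(O(\sqrt{\log N}\,\log\log N)\big),
\]
which is polynomial in $N$.

\emph{Joining the blocks.} The interval $[0,\tau)$ carries no coordinates. We handle it by a sweep with entering values zero. Then we append the blocks from left to right, using their kept partial plans. After each block, round every coordinate down to a multiple of $M/(2Kd)$. Keep one partial plan for each vector of outgoing values and each rounded summary of norm at most $2mM$. A rounded summary corresponds to a vector of $d$ nonnegative integers with sum at most $4mKd$. There are at most $2^{(4mK+1)d}=N^{O(1)}$ of these.

Finally, let $\Pi$ be an admissible plan whose summary has norm at most $mM$. Replace its restriction to each block by the kept representative. The result $\Pi_1$ is an admissible plan, because types are preserved. Its summary is within distance $((1+\rho)^R-1)mM\le M/(2K)$ of that of $\Pi$. Different blocks use different coordinates. Hence, by induction over the blocks, the final collection contains a plan with the same coarsely rounded summary as $\Pi_1$. The summary of that plan is within distance $M/(2K)$ of that of $\Pi_1$.
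\end{proof}

\begin{algorithm}[ht]
\begin{small}
\caption{Two-Phase Coupling with Relative Error}
\label{alg:scheme}
\begin{algorithmic}[1]
\State \textbf{Input:} an integer instance $\cP$ whose lists are not all equal, and an integer $k$.
\For{each power of two $G$ with $1\le G\le 2m^2|\cP|\ln n$}
\For{each plan in the collection of Lemma~\ref{lem:list}}
\State \textbf{Phase I:} make each head a cell.
\State \textbf{Phase II:} couple the residual instance by Lemma~\ref{lem:additive}, with $\eta=4^{-k}$.
\EndFor
\EndFor
\State \Return the coupling of least entropy found.
\end{algorithmic}
\end{small}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:scheme} runs in polynomial time, and each candidate is an exact coupling of $\cP$. Consider the iteration with $D^*\le G\le2D^*$. By Lemmas~\ref{lem:good}, \ref{lem:summary} and \ref{lem:list}, the collection contains a plan with value at most $D^*+O(G/k)$ and residual mass $O(M)$. On this plan, Phase II loses a further $O(M/K)=O(G/k)$. The output therefore has cost at most $(1+O(1/k))D^*$. Choose $k$ large in terms of $m$ and $\varepsilon$.
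\end{proof}

\section{Complexity of the Causal Test}
\label{sec:test}

\subsection{One Small Alphabet}

If $X$ has few states, Theorem~\ref{thm:main} handles the direction $X\to Y$. The reverse direction has many marginals with few states each. In that case we can measure the error against an even smaller quantity,
\[
\Gamma(\cP)=h^*(\cP)-\max_ih(\mat p_i).
\]

\begin{theorem}\label{thm:states}
For every fixed $n$ and $\varepsilon>0$, a deterministic polynomial-time algorithm takes any number of rational distributions on $n$ states and returns a coupling $\mat c$ with $h(\mat c)\le h^*(\cP)+\varepsilon\Gamma(\cP)$.
\end{theorem}
\begin{proof}
By trying every marginal in this role, assume that $\mat p_1$ has the largest entropy. Then $\Gamma=0$ exactly when $\mat p_1$ refines every $\mat p_i$, which we test by brute force. Suppose that $\Gamma>0$, and take an optimal coupling that is a vertex of the transportation polytope.

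Call a cell \emph{large} if it is more than half of its atom in $\mat p_1$. There are at most $n$ large cells. By \eqref{eq:refine}, the other cells have total mass at most $\Gamma/\ln 2\le 2\Gamma$. At least one such cell exists, and the coordinates of a vertex have polynomial bit length. So $\Gamma\ge2^{-\mathrm{poly}(N)}$. Also $\Gamma\le\ln(\ee n)$ by Lemma~\ref{lem:greedy}. We may thus assume that we know a power of two $G$ with $\Gamma\le G\le2\Gamma$.

Fix an integer $k$ that is large in terms of $n$. Let $\mat c'$ consist of the large cells and the $k$ largest other cells, or all of them if there are fewer. Let $\mat c''$ be the rest, and let $T=|\mat c''|$. Each cell of $\mat c''$ is at most $2\Gamma/k$. The list $\mat c''$ is an optimal coupling of the remainders that $\mat c'$ leaves in the atoms. If $T>0$, Lemma~\ref{lem:greedy} gives
\[
T\ln\frac k{2\Gamma}\le h(\mat c'')\le T\ln\frac{\ee n}T .
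\]
Hence $T\le2\ee n\Gamma/k$.

Let $\sigma\le1$ be the largest power of two with $\sigma\ln(\ee/\sigma)\le G/k^2$. Then $G/\sigma$ is polynomially bounded. Call the nonnegative numbers $j\sigma$ and $a-j\sigma$ \emph{candidates}, where $a\in\mat p_1$ and $0\le j\le2G/\sigma+1$. The algorithm enumerates all lists of at most $n+k$ candidates. For each marginal, it tries the at most $n^{n+k}$ ways to place the list into the atoms without overfilling any atom. If every marginal has a placement, it completes the coupling greedily. It returns the best result.

Each cell of $\mat c'$ can be rounded down to a candidate by at most $\sigma$, and the rounded list can be placed in every marginal. Whichever placements are chosen, the remaining mass is some $T'\le T+(n+k)\sigma$. The greedy completion contributes at most $T'\ln(1/T')+T'\ln(\ee n)$ to $h$. The list $\mat c''$ and the pieces lost in rounding have total mass $T'$, so their combined $h$ is at least $T'\ln(1/T')$. By \eqref{eq:split}, the output therefore exceeds $h^*$ by at most
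\[
(n+k)\,\sigma\ln(\ee/\sigma)+T'\ln(\ee n)=O_n(\Gamma/k).
\]
Choose $k$ large in terms of $n$ and $\varepsilon$.
\end{proof}

Since $m\Gamma\le D^*$, Theorem~\ref{thm:states} also approximates $D^*$ within a factor $1+\varepsilon$.

\begin{corollary}\label{cor:test}
Fix $w,\varepsilon>0$. Suppose that every state of $X$ has probability at least $w$, and let $Y$ have any finite number of states. Then $\Delta_{X\to Y}$ and $\Delta_{Y\to X}$ can both be approximated within a factor $1+\varepsilon$ in polynomial time. In particular, the entropic causal test can be decided in polynomial time whenever the two differ by a factor greater than $1+\varepsilon$.
\end{corollary}
\begin{proof}
The variable $X$ has $m\le1/w$ states. By \eqref{eq:delta}, $\Delta_{X\to Y}\ge wD^*$. Theorem~\ref{thm:main} with accuracy $\varepsilon w$ gives a coupling with $h-h^*\le\varepsilon\Delta_{X\to Y}$. In the reverse direction, the marginals have at most $1/w$ states and $\Delta_{Y\to X}\ge\Gamma$. So Theorem~\ref{thm:states} applies.
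\end{proof}

\subsection{Two Large Alphabets}

\begin{theorem}\label{thm:hard}
Fix $0<\gamma<1/2$.
\begin{enumerate}
\item[(a)] When $m$ is part of the input, it is NP-hard to approximate $D^*$ within a factor $m^{1-\gamma}$.
\item[(b)] Let $X$ be uniform on $m$ states, and let $Y$ have at most $m$ states. It is NP-hard to decide which of $\Delta_{X\to Y}$ and $\Delta_{Y\to X}$ is smaller, even when they are promised to differ by a factor of at least $m^{1/2-\gamma}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We start from the reduction of \cite{Kovacevic}. An instance of 3-Partition consists of $3\nu$ integers with sum $S$, each strictly between $S/(4\nu)$ and $S/(2\nu)$. It asks whether they can be divided into $\nu$ groups of equal sum. This is NP-hard even when $S$ is written in unary \cite{GJ}.

Let $\mat p$ consist of these integers divided by $S$, and let $\mat q$ be uniform on $\nu$ states. Then $0\le h(\mat p)-h(\mat q)\le\ln3$. In a yes-instance, $\mat p$ refines $\mat q$, so $\Gamma(\mat p,\mat q)=0$. In a no-instance, every coupling splits an atom of $\mat p$. The cells of a vertex are multiples of $1/S$, so $\Gamma(\mat p,\mat q)\ge(\ln2)/S$.

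(a) Take $m-1$ copies of $\mat p$ and one copy of $\mat q$. Then $D^*=m\Gamma(\mat p,\mat q)+h(\mat p)-h(\mat q)$. This is at most $\ln3$ in a yes-instance and at least $m/(2S)$ in a no-instance. For $m=(3S)^{\lceil1/\gamma\rceil}$, the ratio exceeds $m^{1-\gamma}$.

(b) Let $k=S^{\lceil1/\gamma\rceil}$ and $m=k^2+k+1$. Divide the states of $X$ into three classes, of sizes $k^2$, $k$ and $1$. Give the classes disjoint sets of values of $Y$. Conditionally on $X$, let $Y$ have distribution $\mat p$ in the first two classes and $\mat q$ in the third. As in (a), $\Delta_{X\to Y}\le(\ln3)/m$ in a yes-instance and $\Delta_{X\to Y}\ge1/(2S)$ in a no-instance.

Given $Y$, the variable $X$ is uniform on its class. The uniform distribution on $k^2$ states refines the other two conditional distributions. In both cases, therefore,
\[
\Delta_{Y\to X}=2\ln k-\frac{2k^2\ln k+k\ln k}{m}=\frac{(k+2)\ln k}m .
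\]
In a yes-instance, $\Delta_{Y\to X}\ge\sqrt m\,\Delta_{X\to Y}$. In a no-instance, $\Delta_{X\to Y}/\Delta_{Y\to X}\ge\sqrt m/(4S\ln k)$. Since $m^\gamma\ge S^2$, this is at least $m^{1/2-\gamma}$ for all large $S$.
\end{proof}

The same reduction explains the form of our positive results. For two marginals, $\Gamma$ cannot be approximated within any factor unless $\mathrm P=\mathrm{NP}$. So the average entropy in the guarantee of Theorem~\ref{thm:main} cannot be replaced by the largest entropy. Also, the excess in (a) is that of a binary $X$ with probabilities $1-1/m$ and $1/m$. So the approximation claim in Corollary~\ref{cor:test} needs its lower bound on the probabilities.

\section{A Formula for the Excess}
\label{sec:formula}

In this section we give up the factor $1+\varepsilon$ in return for an explicit formula and a simple algorithm. Define
\[
\omega(x)=\begin{cases}x\ln(\ee/x),&0\le x\le1,\\ x,&x\ge1,\end{cases}
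\qquad
W(\mat p,\mat q)=\min_\pi\sum_{a\in\mat p,\,b\in\mat q}\pi(a,b)\,\omega\big(|\ln a-\ln b|\big),
\]
where $\pi$ ranges over the joint distributions with marginals $\mat p$ and $\mat q$. Thus $W$ is the value of a linear program. It is a transport distance between the information spectra, that is, the laws of $\ln(1/\mat p(U))$ and $\ln(1/\mat q(V))$ for $U\sim\mat p$ and $V\sim\mat q$. Since $\omega$ is increasing and $\omega(x)/x$ is nonincreasing, $W$ satisfies the triangle inequality. Since $\omega(x)\ge x$, we have $W(\mat p,\mat q)\ge\|F_{\mat p}-F_{\mat q}\|=\Phi(\mat p,\mat q)$.

The profile bound $\Phi$ is the same transport problem with the cost $x$ in place of $\omega(x)$. The next theorem shows that this one change makes it tight up to constant factors on every instance. Algorithm~\ref{alg:matching} is the two-phase algorithm of \cite{KDVHb}, with the sorted matching replaced by a minimum cost matching.

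\begin{algorithm}[ht]
\begin{small}
\caption{Two-Phase Coupling by Minimum Cost Matching}
\label{alg:matching}
\begin{algorithmic}[1]
\State \textbf{Input:} distributions $\mat p$ and $\mat q$.
\State Find a partial matching of least cost between the atoms of $\mat p$ and of $\mat q$. A pair $(a,b)$ costs $|a-b|\ln\big(\ee\max(a,b)/|a-b|\big)$, or zero if $a=b$. An unmatched atom costs its mass.
\State \textbf{Phase I:} create the cell $\min(a,b)$ for each matched pair.
\State \textbf{Phase II:} couple the remainders greedily.
\end{algorithmic}
\end{small}
\end{algorithm}

\begin{theorem}\label{thm:formula}
For all distributions $\mat p$ and $\mat q$, the output $\mat c$ of Algorithm~\ref{alg:matching} satisfies
\[
\tfrac14W(\mat p,\mat q)\le D^*(\mat p,\mat q)\le D(\mat c;\mat p,\mat q)\le7\,W(\mat p,\mat q).
\]
\end{theorem}
\begin{proof}
We first show that whenever a list $\mat v$ refines $\mat p$,
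\begin{equation}\label{eq:Wlower}
W(\mat v,\mat p)\le\sum_{c\in\mat v}c\,\omega\Big(\ln\frac{a(c)}c\Big)\le4\big(h(\mat v)-h(\mat p)\big).
\end{equation}
The first inequality comes from sending each cell to its atom. For the second, write $a=a(c)$. If $c\le a/2$, then $\omega(\ln(a/c))\le\frac32\ln(a/c)$. If $c>a/2$, put $x=a-c$. Then
\[
c\,\omega(\ln(a/c))\le c\,\omega(x/c)\le x\ln(\ee a/x)\le\tfrac52\,x\ln(a/x).
\]
The other cells of this atom contribute at least $x\ln(a/x)$ to \eqref{eq:refine}. This proves \eqref{eq:Wlower}. Applying it to an optimal coupling and using the triangle inequality gives $W(\mat p,\mat q)\le4D^*$.

For the upper bound, let $\pi$ attain $W=W(\mat p,\mat q)$. The weights $\pi(a,b)/\max(a,b)$ form a fractional matching. Put $\theta=1-\min(a,b)/\max(a,b)$, so that $\theta\le|\ln a-\ln b|$. The pairs of the fractional matching cost $\sum\pi(a,b)\,\omega(\theta)$. Its unmatched parts cost
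\[
\sum\pi(a,b)\Big(2-\frac{a+b}{\max(a,b)}\Big)=\sum\pi(a,b)\,\theta.
\]
The total is at most $2W$. The bipartite matching polytope is integral, so the matching found by the algorithm also costs at most $2W$.

Let $\mat r$ and $\mat r'$ be the remainders after Phase I, and let $\kappa$ be as in \eqref{eq:value}. By \eqref{eq:split}, $\kappa$ is at most the cost of the matching, and so is $|\mat r|+|\mat r'|=2|\mat r|$. By \eqref{eq:spectrum}, $\|F_{\mat r}-F_{\mat r'}\|\le\|F_{\mat p}-F_{\mat q}\|+\kappa\le3W$. Lemma~\ref{lem:greedy} gives
\[
D(\mat c;\mat p,\mat q)\le\kappa+\|F_{\mat r}-F_{\mat r'}\|+2|\mat r|\le7W.\qedhere
\]
\end{proof}

For $m$ marginals we obtain a factor that nearly matches Theorem~\ref{thm:hard}(a).

\begin{corollary}\label{cor:m}
For distributions $\mat p_1,\dots,\mat p_m$, let $\bar W=\min_j\sum_iW(\mat p_i,\mat p_j)$. Then $\bar W/8\le D^*(\cP)\le7m\bar W$. A coupling of cost $O(m)D^*(\cP)$ can be found in polynomial time.
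\end{corollary}
\begin{proof}
By \eqref{eq:Wlower}, $W(\mat p_i,\mat p_j)\le4(2h^*(\cP)-h(\mat p_i)-h(\mat p_j))$. Summing over $i$ and averaging over $j$ gives $\bar W\le8D^*$.

Let $j$ attain $\bar W$, and let $\mat c_i$ be the output of Algorithm~\ref{alg:matching} on $(\mat p_i,\mat p_j)$. Represent each atom of $\mat p_j$ as an interval, and overlay the $m$ subdivisions of it given by the $\mat c_i$. The result is a coupling $\mat c$ of polynomial size. Subadditivity of entropy within each atom gives $h(\mat c)-h(\mat p_j)\le\sum_i(h(\mat c_i)-h(\mat p_j))$. Also $h(\mat p_j)-h(\mat p_i)\le h(\mat c_i)-h(\mat p_i)$. Hence $D(\mat c;\cP)\le m\sum_iD(\mat c_i;\mat p_i,\mat p_j)\le7m\bar W$.
\end{proof}

\subsection{Two families of distributions}

The first family shows that Phase I has to be changed. For $\nu\ge2$, take the unnormalized lists
\[
\mat p=(\nu+1,\nu+2,\dots,2\nu),\qquad \mat q=(\nu,\nu,\nu+1,\dots,2\nu-1).
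\]
Splitting $2\nu$ in half turns $\mat p$ into $\mat q$, so $D^*\le2\nu\ln2$. Both the greedy algorithm and its two-phase variant in \cite{KDVHb} instead pair each atom $a$ of $\mat p$ with the atom $a-1$ of $\mat q$. They leave $\nu$ unit remainders, which fill the last atom of $\mat q$. These unit cells cost at least $2\nu\ln\nu$. So both algorithms miss $D^*$ by a factor of at least $\log_2\nu$.

The second family shows that a small excess is typical.

\begin{corollary}\label{cor:random}
Fix $m\ge2$, and draw $\mat p_1,\dots,\mat p_m$ independently and uniformly from the simplex on $n$ states. Then $\mathbb E\,D^*(\cP)=\Theta(n^{-1/2})$ as $n\to\infty$.
\end{corollary}
\begin{proof}
A uniform point of the simplex is a normalized vector of $n$ independent copies of a standard exponential variable $\zeta$. Its entropy is $\ln n+\ln\bar\zeta-\overline{\zeta\ln\zeta}/\bar\zeta$, where bars denote sample means. The pair $(\zeta,\zeta\ln\zeta)$ has a nonsingular covariance matrix. By the central limit theorem and the delta method, $\sqrt n\,(h(\mat p_1)-h(\mat p_2))$ tends to a nondegenerate normal law. Since $D^*\ge|h(\mat p_1)-h(\mat p_2)|$, the lower bound follows.

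For the upper bound, by Corollary~\ref{cor:m} it suffices to bound $\mathbb E\,W(\mat p_1,\mat p_2)$. Let $\mu$ be the signed measure that puts mass $a$ at $\ln(na)$ for each $a\in\mat p_1$, and mass $-a$ at $\ln(na)$ for each $a\in\mat p_2$. By Kantorovich--Rubinstein duality, $W$ is the supremum of $\int g\,d\mu$ over functions with $g(0)=0$ and $|g(x)-g(y)|\le\omega(|x-y|)$. Approximate $g$ by its values at the left endpoints of the intervals $[l2^{-j},(l+1)2^{-j})$, $l\in\mathbb Z$, and telescope in $j$. This gives
\begin{equation}\label{eq:chain}
W\le\sum_{l\in\mathbb Z}|l|\,\big|\mu([l,l+1))\big|+\sum_{j\ge1}\omega(2^{-j})\sum_{l\in\mathbb Z}\big|\mu([l2^{-j},(l+1)2^{-j}))\big| .
\end{equation}

Divide the coordinates of $n\mat p_1$ into two halves. Let $\varphi_r$ be the density of a sum of $r$ standard exponentials. Relative to independent exponentials, a half with $n'$ coordinates and sum $s$ has density $\varphi_{n-n'}(n-s)/\varphi_n(n)$. By Stirling's formula, this is bounded by an absolute constant. For independent exponentials, the contribution of a half to $\mu(I)$ has variance at most
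\[
\frac1n\,\mathbb E[\zeta^2;\ln\zeta\in I]=\frac1n\int_I\exp(3x-\ee^x)\,dx .
\]
Center each half at its mean under the independent model. These centerings cancel between $\mat p_1$ and $\mat p_2$. For an interval $I\subseteq[l,l+1)$, we obtain $\mathbb E|\mu(I)|=O(n^{-1/2}|I|^{1/2}\ee^{-|l|})$. Since $\sum_j\omega(2^{-j})2^{j/2}<\infty$, \eqref{eq:chain} gives $\mathbb E\,W=O(n^{-1/2})$.
\end{proof}

\end{document}
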